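\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{2mm}{2mm}\par\smallskip}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Pareto sets of monotone linkage functions on antimatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone linkage function gives every basic word of an antimatroid a
bottleneck cost, and the least cost is the maximum of a quasi-concave set
function. We study $K$ linkage functions at once, for a fixed $K\geq 2$.
Together they define a quasi-order on the feasible sets; let $\omega$ be its
width. We prove that on a truncated antimatroid with $n$ elements there are
$O(\omega^{\lfloor K/2\rfloor}n^{\lfloor 3K/2\rfloor-1})$ Pareto optimal cost
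vectors, and that this bound is tight up to a constant factor for
$\omega\leq 2^{n/(2K)}$. The same bound holds for the number of greedy runs
needed to find all these vectors. The case $\omega=1$ includes single-machine
scheduling with precedence constraints and $K$ maximum cost criteria, given by
arbitrary nondecreasing cost functions. For this problem the worst-case number
of Pareto points is $\Theta(n^{\lfloor 3K/2\rfloor-1})$, and they can be listed
in $O(n^{\lfloor 3K/2\rfloor+1})$ time if a cost is evaluated in constant time.
For three criteria this lowers Hoogeveen's running time from $O(n^{8})$ to
$O(n^{5})$.

\medskip
\textbf{keywords:} \textit{antimatroid, monotone linkage function,
quasi-concave set function, Pareto set, multicriteria scheduling.}
\end{abstract}

\section{Introduction}

Throughout, $E$ is a set of $n\geq 2$ elements, and braces around one-element
sets are omitted. For vectors, $u\leq v$ means that $u_k\leq v_k$ for all $k$,
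and $u\ll v$ means that $u_k<v_k$ for all $k$.

\begin{definition}
A family $\mathcal{A}\subseteq 2^E$ containing $\emptyset$ is an antimatroid if
it is closed under union and each non-empty $X\in\mathcal{A}$ has an element
$x$ with $X-x\in\mathcal{A}$. If $\mathcal{A}$ has a member of size $r\geq 1$,
then $\F=\{X\in\mathcal{A}:|X|\leq r\}$ is a truncated antimatroid of rank $r$.
\end{definition}

The members of $\F$ are the \textit{feasible} sets, and $\F_{r-1}$ consists of
those of size less than $r$. For $X\in\F_{r-1}$ the set
$\Gamma(X)=\{x\in E-X:X\cup x\in\F\}$ is not empty. A \textit{basic word} is a
sequence $\alpha=x_1\ldots x_r$ of distinct elements whose prefixes
$X_i=\{x_1,\ldots,x_i\}$ are all feasible. If $Y\in\F_{r-1}$ and $x_i$ is the
first letter of $\alpha$ outside $Y$, then closure under union gives
\begin{equation}
X_{i-1}\subseteq Y\quad\text{and}\quad x_i\in\Gamma(Y). \label{exit}
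\end{equation}

Following Mullat \cite{Mullat}, we call $\pi:E\times 2^E\to\mathbf{R}$ a
\textit{monotone linkage function} if $\pi(x,X)\geq\pi(x,Y)$ whenever
$X\subseteq Y$. It defines a cost of basic words and a function on $\F_{r-1}$:
\[
c(\alpha)=\max_{1\leq i\leq r}\pi(x_i,X_{i-1}),\qquad
F(X)=\min_{x\in\Gamma(X)}\pi(x,X).
\]
Levit and Kempner \cite{LK} proved that the functions $F$ obtained in this way
are exactly the \textit{quasi-concave} ones, i.e., those satisfying
$F(X\wedge Y)\geq\min\{F(X),F(Y)\}$, where $X\wedge Y$ is the largest feasible
subset of $X\cap Y$. Other set systems are treated in \cite{KL10}.

The \textit{greedy algorithm} builds a basic word by choosing
$x_i\in\Gamma(X_{i-1})$ with the least value of $\pi(x_i,X_{i-1})$. One run
takes $O(n^2)$ evaluations of $\pi$.

\begin{proposition}
\label{greedy}\cite{BF,KL03} The greedy word has the least cost among all basic
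words, and this cost is equal to $\max F$. The shortest prefix of the greedy
word that maximizes $F$ is contained in every maximizer of $F$.
\end{proposition}

Indeed, (\ref{exit}) yields $F(Y)\leq\pi(x_i,Y)\leq\pi(x_i,X_{i-1})$ for every
basic word, and for the greedy word the last term is $F(X_{i-1})$. This remains
valid if $\pi$ takes the value $+\infty$.

Our subject is what becomes of this duality when there are several criteria.
Let $\Pi=(\pi_1,\ldots,\pi_K)$ be a system of monotone linkage functions. Now a
basic word has a cost vector $c(\alpha)=(c_1(\alpha),\ldots,c_K(\alpha))$.

\begin{definition}
The Pareto set $P(\Pi)$ is the set of those cost vectors of basic words that
are minimal with respect to $\leq$. Its members are the Pareto points.
\end{definition}

\begin{definition}
Write $X\preceq Y$ if $\pi_k(x,X)\geq\pi_k(x,Y)$ for all $k$ and all $x\in E$.
The width of $\Pi$ is the least number of chains of this quasi-order that cover
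$\F_{r-1}$.
\end{definition}

For example, the width is $1$ if all the values $\pi_k(x,X)$ are nondecreasing
functions of one common quantity depending on $X$. This is the situation in
single-machine scheduling. There $X$ is the set of jobs already placed at the
end of the schedule, and $\pi_k(x,X)$ is the $k$-th cost of completing job $x$
just before them. The greedy algorithm is then Lawler's rule \cite{Lawler}; for
release dates and preemption see \cite{BLLR}. Even in this case one criterion
may take exponentially many values, so the size of $P(\Pi)$ is not evident.

The closest earlier work is that of Hoogeveen \cite{H96} on this scheduling
problem. For two criteria he proved the tight bound $n(n-1)/2+1$ on the number
of Pareto points and listed them in $O(n^4)$ time. For three criteria his
algorithm takes $O(n^8)$ time. His preliminary report \cite{H91} announces a
polynomial algorithm for every fixed $K$, while the journal version is confined
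to $K\leq 3$. Two criteria on disjoint sets of jobs were studied in
\cite{AMPP}. Yuan, Ng and Cheng \cite{YNC} allowed release dates and
preemption. They proved strong NP-hardness when $K$ is part of the input, and
gave polynomial algorithms for a fixed number of lateness-like criteria. For
arbitrary nondecreasing costs we know of no earlier determination of the order
of growth of the Pareto set for any $K\geq 3$.

From now on $K\geq 2$ is fixed, $m=\lfloor K/2\rfloor$, and the constants in
$O$, $\Omega$ and $\Theta$ depend only on $K$. We prove that the largest size
of the Pareto set of a system of width at most $\omega$ is
\[
\Theta(\omega^{m}\,n^{K+m-1})\qquad\text{for }1\leq\omega\leq 2^{n/(2K)},
\]
the upper bound being valid for every $\omega$. For the scheduling problem with
$K=2,3,4,5,6,\ldots$ criteria the exact exponents are $2,3,5,6,8,\ldots$

The upper bound is obtained by counting the corners of a union of orthants. It
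is known that $M$ orthants in $\mathbf{R}^K$ have $O(M^m)$ corners and that
this is tight \cite{BSTY,KRSV}; see \cite{JL} for the use of this fact in
multicriteria optimization. In our setting $O(\omega n^K)$ orthants suffice, so
the general bound gives the exponent $Km$. To reach $K+m-1$ we use the fact
that the apices of these orthants lie on monotone curves.

\section{Main results}

We begin with the upper bound.

\begin{theorem}
\label{upper}Let $\Pi$ be a system of $K$ monotone linkage functions of width
at most $\omega$ on a truncated antimatroid with $n$ elements. Then
\[
|P(\Pi)|=O(\omega^m n^{K+m-1}).
\]
\end{theorem}

The proof rests on three propositions. The first is a vector form of the
duality. Adjoin to $E$ a symbol $*$ with $\pi_k(*,X)=+\infty$. An
\textit{obstruction} $w$ consists of a set $X\in\F_{r-1}$ and \textit{labels}
$\ell_1,\ldots,\ell_K\in E\cup *$ such that the \textit{coordinates}
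$w_k=\pi_k(\ell_k,X)$ have the following property:
\[
\text{for each }x\in\Gamma(X)\text{ there is a }k\text{ with }
\pi_k(x,X)\geq w_k.
\]

\begin{proposition}
\label{dual}Let $\lambda\in\mathbf{R}^K$. A basic word with
$c(\alpha)\leq\lambda$ exists if and only if no obstruction $w$ satisfies
$\lambda\ll w$.
\end{proposition}

\begin{proof}
Let $w$ be an obstruction with the set $Y$, and let $\alpha$ be a basic word.
By (\ref{exit}), for some $i$ and $k$ we have
$c_k(\alpha)\geq\pi_k(x_i,X_{i-1})\geq\pi_k(x_i,Y)\geq w_k$. So
$c(\alpha)\leq\lambda\ll w$ is impossible.

Now assume that no basic word has $c(\alpha)\leq\lambda$. Put $\pi(x,X)=1$ if
$\pi_k(x,X)>\lambda_k$ for some $k$, and $\pi(x,X)=0$ otherwise. This linkage
function is monotone, and by Proposition \ref{greedy} its quasi-concave
function takes the value $1$ on some $X\in\F_{r-1}$. Let $\ell_k\in E\cup *$
minimize $\pi_k(\ell,X)$ subject to $\pi_k(\ell,X)>\lambda_k$. The set $X$ with
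these labels is an obstruction $w\gg\lambda$.
\end{proof}

The second proposition is the main counting step. Call an integer-valued
function on a finite set of integers \textit{$q$-monotone} if its domain can be
split into at most $q$ parts, not necessarily intervals, on each of which the
function is nondecreasing. The minimum of two $q$-monotone functions is
$2q$-monotone: first split the domain according to which function attains the
minimum.

\begin{proposition}
\label{stable}Let $T_1,\ldots,T_j$ be finite sets of integers, and for
$a\neq b$ let $\theta_{ab}$ be a $q$-monotone function on $T_a$. Call
$u\in T_1\times\cdots\times T_j$ stable if, for every $a$,
\begin{equation}
u_a=\max\{t\in T_a:\ \theta_{ab}(t)\geq u_b\text{ for all }b\neq a\}.
\label{best}
\end{equation}
There are at most $D_j\,q^{j-1}$ stable tuples, where $D_j$ depends only on
$j$.
\end{proposition}

\begin{proof}
We use induction on $j$, with $D_1=1$. Let $j\geq 2$. For each $a<j$ fix a
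splitting of $T_a$ into at most $q$ parts on which $\theta_{aj}$ is
nondecreasing. To a stable tuple $u$ assign an index $a<j$ minimizing
$\theta_{aj}(u_a)$, and the part $Q\subseteq T_a$ containing $u_a$. There are
at most $(j-1)q$ pairs $(a,Q)$.

Fix such a pair, and let $h$ be the restriction of $\theta_{aj}$ to $Q$. For
$b\notin\{a,j\}$ and $t\in T_b$ put
\[
g_b(t)=\max\{s\in Q:\ h(s)\leq\theta_{bj}(t)\},
\]
with $g_b(t)=\min Q-1$ if there is no such $s$. Since $g_b(t)$ is a
nondecreasing function of $\theta_{bj}(t)$, the function $g_b$ is
$q$-monotone. Since $h$ is nondecreasing, for $s\in Q$ we have
\[
g_b(t)\geq s\iff\theta_{bj}(t)\geq h(s).
\]
Form a new instance on the indices $1,\ldots,j-1$: replace $T_a$ by $Q$ and
each $\theta_{ba}$ by $\min\{\theta_{ba},g_b\}$. All its functions are
$2q$-monotone. We claim that if $(a,Q)$ is assigned to $u$, then
$(u_1,\ldots,u_{j-1})$ is stable in the new instance.

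Consider $b\notin\{a,j\}$. In the new instance the condition
$\theta_{bj}(t)\geq u_j$ of (\ref{best}) is replaced by
$\theta_{bj}(t)\geq h(u_a)$. The new condition implies the old one, because
$h(u_a)\geq u_j$. It holds for $t=u_b$ by the choice of $a$. So the maximum is
still $u_b$.

Consider the index $a$. The element $u_a\in Q$ satisfies the new conditions.
If some $t\in Q$ with $t>u_a$ satisfied them, it would also satisfy
$\theta_{aj}(t)=h(t)\geq h(u_a)\geq u_j$, contrary to (\ref{best}). This proves
the claim.

Finally, $u_j$ is determined by $u_1,\ldots,u_{j-1}$ through (\ref{best}).
Hence there are at most $(j-1)q\cdot D_{j-1}(2q)^{j-2}$ stable tuples.
\end{proof}

The next definition keeps only those features of obstructions that matter for
counting.

\begin{definition}
An $(\omega,q)$-configuration is a finite set $W$ divided into at most $\omega$
linearly ordered classes. Each $w\in W$ has coordinates
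$w_1,\ldots,w_K\in[-\infty,+\infty]$ and labels $\ell_1(w),\ldots,\ell_K(w)$
from a set of size $q$, and
\begin{equation}
\text{if $w$ precedes $w'$ in a class and $\ell_k(w)=\ell_k(w')$, then }
w_k\leq w'_k. \label{coherent}
\end{equation}
A point $\lambda\in[-\infty,+\infty)^K$ is free if no $w\in W$ satisfies
$\lambda\ll w$. A free point is a corner if for each $k$ it has a $k$-th
support, i.e., an element $w\in W$ with $w_k=\lambda_k$ and $w_l>\lambda_l$ for
all $l\neq k$.
\end{definition}

\begin{proposition}
\label{corners}An $(\omega,q)$-configuration has $O(\omega^m q^{K+m-1})$
corners.
\end{proposition}

The first two steps below are versions of standard arguments for unions of
orthants \cite{BSTY,KRSV}, and the faces used there are those of the Scarf
complex \cite{BPS}.

\smallskip
\begin{proof}
\textit{Step 1: removing ties.} Extend the orders of the classes to one linear
order on $W$. Let $\rho_k(w)\in\{1,\ldots,|W|\}$ be the position of $w$ when
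$W$ is sorted by the $k$-th coordinate, with ties broken by this order. The
coordinates $\rho_k(w)$ also satisfy (\ref{coherent}).

Let $\lambda$ be a corner of the original configuration, and put
$u_k=|\{w:w_k\leq\lambda_k\}|$. Then $\rho_k(w)>u_k$ if and only if
$w_k>\lambda_k$, so $u$ is free in the new configuration. Take a minimal free
nonnegative integer vector $v\leq u$. If $w$ is a $k$-th support of $\lambda$,
then $\rho_l(w)>v_l$ for all $l\neq k$, and therefore
$\rho_k(w)\leq v_k\leq u_k$. Thus the element in position $v_k$ has $k$-th
coordinate $\lambda_k$, so $v$ determines $\lambda$. Moreover $v_k\geq 1$ for
all $k$, and then the minimality of $v$ shows that $v$ is a corner. Hence we may
assume that distinct elements of $W$ differ in every coordinate and that all
coordinates are finite.

\textit{Step 2: passing to small faces.} For a non-empty $S\subseteq W$, let
$\mu(S)$ be the coordinatewise minimum of its members. Say that $w\in S$
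\textit{owns} $k$ if $w_k=\mu_k(S)$. Each coordinate has exactly one owner.
Call $S$ a \textit{face} if $\mu(S)$ is free and each member owns some
coordinate. A non-empty subset of a face is a face. The supports of a corner
$\lambda$ form a face $S$ with $K$ members and $\mu(S)=\lambda$.

Suppose that a member $w$ of a face $S$ owns only the coordinate $k$. Then
$S-w$ is not empty, and $w_l>\mu_l(S-w)=\mu_l(S)$ for all $l\neq k$. Among the
elements of $W$ satisfying these inequalities, $w$ has the largest $k$-th
coordinate, because $\mu(S)$ is free. So $w$ is determined by $S-w$ and $k$.

Starting from the face of a corner, delete such members one at a time while
this is possible. In the final face each member owns at least two coordinates,
so there are at most $m$ members. The corner is determined by the final face
and the list of coordinates owned by the deleted members. There are $O(1)$ such
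lists. It remains to show that, for $j\leq m$, there are
$O(\omega^jq^{K+j-1})$ faces with $j$ members.

\textit{Step 3: counting faces.} The \textit{pattern} of a face
$\{w^1,\ldots,w^j\}$ records, for each $a$, the set $G_a$ of coordinates owned
by $w^a$, the class of $w^a$, and the labels $\ell_k(w^a)$ for $k\in G_a$. The
sets $G_a$ partition $\{1,\ldots,K\}$, so there are at most $j^K\omega^jq^K$
patterns.

Fix a pattern. Let $T_a$ consist of all elements of the $a$-th recorded class
that have the recorded labels for $k\in G_a$. By (\ref{coherent}), every
coordinate from $G_a$ strictly increases along $T_a$. Number the elements of
each $T_a$ by $1,2,\ldots$ in their order. For $a\neq b$ and $t\in T_a$ put
\[
\theta_{ab}(t)=\min_{k\in G_b}|\{s\in T_b:\ s_k<t_k\}|.
\]
Split $T_a$ according to the least $k$ attaining this minimum and the label
$\ell_k(t)$. On each part $t_k$ increases, by (\ref{coherent}). Hence
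$\theta_{ab}$ is $Kq$-monotone.

Take a face $S=\{w^1,\ldots,w^j\}$ with this pattern, and let $u_a$ be the
number of $w^a$ in $T_a$. The inequality $\theta_{ab}(t)\geq u_b$ says that
$t_k>w^b_k=\mu_k(S)$ for all $k\in G_b$. For $t=w^a$ it holds for all
$b\neq a$. A later element $t\in T_a$ with this property would exceed $\mu(S)$
on $G_a$ as well, and $\mu(S)$ would not be free. So $u$ is stable. By
Proposition \ref{stable}, at most $D_j(Kq)^{j-1}$ faces have the given pattern.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Partition $\F_{r-1}$ into at most $\omega$ chains of $\preceq$. Put two
obstructions into the same class if their sets lie in the same chain. Order each
class so that, whenever an obstruction with the set $X$ precedes one with the
set $X'$, we have $X'\preceq X$. Then (\ref{coherent}) holds, and the
obstructions form an $(\omega,n+1)$-configuration.

Let $\lambda\in P(\Pi)$. By Proposition \ref{dual}, $\lambda$ is free, and it
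ceases to be free if $\lambda_k$ is decreased by any $\varepsilon>0$. As there
are finitely many obstructions, one of them is a $k$-th support of $\lambda$.
So $\lambda$ is a corner, and Proposition \ref{corners} applies.
\end{proof}

We now show that neither exponent can be lowered. All the examples are on the
Boolean antimatroid $2^E$, whose basic words are the permutations of $E$. Put
$g=\lceil K/2\rceil$, so that $K+m-1=(g-1)+2m$. Divide the criteria into $g$
groups: $J_j=\{2j-1,2j\}$ for $j\leq m$, and $J_g=\{K\}$ if $K$ is odd.

\begin{theorem}
\label{unit}For $n\geq 2K$ there is a system $\Pi$ on $2^E$ with
$|P(\Pi)|=\Omega(n^{K+m-1})$ in which $\pi_k(x,X)$ is nonnegative and depends
only on $k$, $x$ and $|X|$. In particular, its width is $1$.
\end{theorem}

\begin{proof}
Let $N=\lfloor n/(2K)\rfloor$. Split $E$ into $K$ parts of size at least $2N$,
and call the elements of the $k$-th part $(k,1),(k,2),\ldots$ The
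\textit{period} of $X$ is the least integer $t\geq 1$ with $|X|<Kt+N$. For
$1\leq t\leq N$ let $\sigma_k(t)=t-1$ if $k$ is odd, and $\sigma_k(t)=N-t$ if
$k$ is even. If the period of $X$ is $t\leq N$, put
\[
\pi_k((k,i),X)=\max\{0,\ N(i-t)-\sigma_k(t)\}.
\]
All other values are $0$. No value increases with the period, so the functions
are monotone.

Let $\lambda$ be a nonnegative integer vector. Call an element
\textit{admissible} in a period if its $K$ values in that period are bounded by
$\lambda$. The element $(k,i)$ is admissible in a period $t\leq N$ exactly when
$i\leq t+\lfloor(\lambda_k+\sigma_k(t))/N\rfloor$. So the number of admissible
elements is at most $Kt+s(t)$, where
\[
s(t)=\sum_{k=1}^{K}\left\lfloor\frac{\lambda_k+\sigma_k(t)}{N}\right\rfloor .
\]
If all $\lambda_k\leq N^2$, this number is exactly $Kt+s(t)$, since the bound on
$i$ is then at most $2N$.

Suppose that $c(\alpha)=\lambda$, and let $t\leq N$. The first $Kt+N$ letters of
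$\alpha$ are admissible in period $t$, so $s(t)\geq N$. Each $\sigma_k$ runs
through $0,\ldots,N-1$, whence $\sum_{t=1}^{N}s(t)=\sum_k\lambda_k$. Thus the
coordinates of every cost vector add up to at least $N^2$.

Now take nonnegative integers $s_1,\ldots,s_g$ with sum $N$, and any nonnegative
integer vector $\lambda$ with $\sum_{k\in J_j}\lambda_k=Ns_j$ for all $j$. For
$j\leq m$ the two numerators in $s(t)$ that belong to $J_j$ add up to
$Ns_j+N-1$. Their remainders modulo $N$ must add up to $N-1$, so the group
contributes $s_j$. A one-element group also contributes $s_j$. Hence $s(t)=N$
for all $t\leq N$, and every set of period $t$ is smaller than the set of
elements admissible in that period. In later periods all elements are
admissible. So admissible letters can be chosen until a basic word with
$c(\alpha)\leq\lambda$ is formed. Since $\sum_k\lambda_k=N^2$, we get
$\lambda\in P(\Pi)$.

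For large $N$ there are $\Omega(N^{g-1})$ choices of $s_1,\ldots,s_g$ with all
$s_j\geq N/(2g)$. Each gives $\prod_{j\leq m}(Ns_j+1)=\Omega(N^{2m})$ vectors
$\lambda$.
\end{proof}

\begin{theorem}
\label{lower}For $n\geq 6K^2$ and $1\leq\omega\leq 2^{n/(2K)}$ there is a system
$\Pi$ of width at most $\omega$ on $2^E$ with
$|P(\Pi)|=\Omega(\omega^m n^{K+m-1})$.
\end{theorem}

\begin{proof}
\textit{Step 1: doubling the Pareto set of two criteria.} Let
$\pi=(\pi_1,\pi_2)$ be a system on $2^H$ with values in $[0,L)$. Define a system
$\pi'$ on the subsets of $H\cup\{a,b\}$, where $a$ and $b$ are new elements. If
$H\subseteq X$, all values at $X$ are $0$. Otherwise $\pi'(a,X)=(L,0)$,
$\pi'(b,X)=(0,L)$, and for $x\in H$
\[
\pi'(x,X)=
\begin{cases}
(2L,2L), & a\notin X,\ b\notin X,\\
\pi(x,X\cap H)+(L,0), & a\in X,\ b\notin X,\\
\pi(x,X\cap H)+(0,L), & a\notin X,\ b\in X,\\
(0,0), & a\in X,\ b\in X.
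\end{cases}
\]
These functions are monotone. The sets containing $H$, and the sets of the first
and last cases, are comparable with every set. So the width at most doubles.

Let $p=c(\alpha)$ be a Pareto point of $\pi$. The word $a\alpha b$ costs
$p+(L,0)$. In a word of cost at most $p+(L,0)$ the second criterion is less than
$L$. Therefore $b$ follows all of $H$, and $a$ precedes all of $H$. Such a word
is $a\beta b$ with $c(\beta)\leq p$, i.e., with $c(\beta)=p$. So $p+(L,0)$ is a
Pareto point of $\pi'$, and by symmetry so is $p+(0,L)$. All these points are
distinct.

Put $N=\lfloor n/(6K^2)\rfloor$ and $h=\lfloor\log_2\omega\rfloor$. For two
criteria, the proof of Theorem \ref{unit} gives at least $N^2$ Pareto points on
$4N$ elements. After $h$ doublings we have two nonnegative criteria on $4N+2h$
elements, with width at most $\omega$ and at least $\omega N^2/2$ Pareto points.

\textit{Step 2: combining the groups.} For $j\leq m$ let $\Pi^j$ be a copy of
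this system on a set $H_j$, with criteria $\pi^j_k$, $k\in J_j$. If $K$ is odd,
let $\Pi^g$ consist of the zero function on a one-element set $H_g$. Choose a
new $L$ so that all their values lie in $[0,L)$. The ground set is the disjoint
union of the sets $H_j$ and the sets
\[
Z_j=\{z_{j,l,i}:\ 1\leq l\leq g,\ l\neq j,\ 1\leq i\leq N\},\qquad 1\leq j\leq g.
\]
It has at most $Kh+3K^2N\leq n$ elements. We complete it to $n$ elements by
adding elements that have value $0$ and influence no other value.

The \textit{stage} of $X$ is the least $j$ with $H_j\not\subseteq X$, or $g+1$
if there is none. Let $x\in H_j\cup Z_j$. All $\pi_k(x,X)$ are equal to $(N+1)L$
if the stage of $X$ is less than $j$, and to $0$ if it is greater than $j$. If
the stage is $j$, put $d(X)=\max\{0,N-|X\cap Z_j|\}$ and
\[
\pi_k(x,X)=
\begin{cases}
L\,d(X)+\pi^j_k(x,X\cap H_j), & x\in H_j,\ k\in J_j,\\
L\,i, & x=z_{j,l,i},\ k\in J_l,\\
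0, & \text{otherwise.}
\end{cases}
\]
We have $X\preceq Y$ if $X$ has an earlier stage than $Y$, or the same stage and
$d(X)>d(Y)$. For equal stages $j\leq g$ and equal values of $d$, we have
$X\preceq Y$ whenever $X\cap H_j\preceq Y\cap H_j$ in $\Pi^j$. At stage $g+1$
all values are $0$. It follows that the functions are monotone and, by
concatenating chains, that the width is at most $\omega$.

Take nonnegative integers $s_1,\ldots,s_g$ with sum $N$, and points
$p^j\in P(\Pi^j)$. Put $\lambda_k=Ls_j+p^j_k$ for $k\in J_j$. Different choices
give different vectors $\lambda$. To obtain a word of cost $\lambda$, do the
following for $j=1,\ldots,g$. First take the $N-s_j$ elements $z_{j,l,i}$ with
$i\leq s_l$, so that $d=s_j$. Then take $H_j$ in an order attaining $p^j$. At the
end append the remaining elements, which cost nothing.

Conversely, let $c(\alpha)\leq\lambda$. Since all $\lambda_k<(N+1)L$, no element
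of $H_j\cup Z_j$ is taken before stage $j$. So all of $H_j$ is taken at stage
$j$. An element $z_{j,l,i}$ taken at this stage has $i\leq s_l$, whence
$d\geq s_j$ throughout the stage. If $\alpha^j$ is the subword of $\alpha$ on
$H_j$, and $c^j$ is the cost in $\Pi^j$, then
\[
Ls_j+c^j_k(\alpha^j)\leq c_k(\alpha)\leq Ls_j+p^j_k\qquad(k\in J_j).
\]
As $p^j$ is a Pareto point, these are equalities. So $c(\alpha)=\lambda$, and
$\lambda\in P(\Pi)$. Consequently,
\[
|P(\Pi)|\geq\binom{N+g-1}{g-1}\left(\frac{\omega N^2}{2}\right)^{m}
=\Omega(\omega^m n^{K+m-1}),
\]
as required.
\end{proof}

In particular, if the width is not restricted, two criteria may already have
exponentially many Pareto points.

Next we compute the Pareto set. The algorithm minimizes the last criterion under
bounds on the others, and updates its list of bounds in the manner of
\cite{KLV,JL}. It treats the bounds in an order that allows Proposition
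\ref{corners} to count all the intermediate ones. It needs to know neither the
width nor a partition into chains.

\begin{theorem}
\label{algorithm}Under the assumptions of Theorem \ref{upper}, put
$B=\omega^m n^{K+m-1}$. The set $P(\Pi)$, with a basic word for each of its
points, can be found by $O(B)$ runs of the greedy algorithm, each using $O(n^2)$
evaluations of the linkage functions, and $O(B\log^K B)$ further operations.
\end{theorem}

\begin{proof}
For a vector $w$ with $K$ coordinates, let $\bar w$ consist of the first $K-1$.
For $v\in[-\infty,+\infty)^{K-1}$ define the monotone linkage function
\[
\pi^v(x,X)=
\begin{cases}
\pi_K(x,X), & \pi_k(x,X)\leq v_k\text{ for all }k<K,\\
+\infty, & \text{otherwise,}
\end{cases}
\]
and let $F^v$ be its quasi-concave function. By Proposition \ref{greedy}, one
greedy run gives a basic word $\alpha(v)$, the value $\kappa(v)=\max F^v$, and
the least maximizer $X(v)$ of $F^v$. If $\kappa(v)$ is finite, then
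$c(\alpha(v))\leq(v,\kappa(v))$.

With $O(n)$ more steps, which we count as part of the run, we obtain an
obstruction $w(v)$ with the set $X=X(v)$. For $k<K$ its label $\ell_k$ minimizes
$\pi_k(\ell,X)$ subject to $\pi_k(\ell,X)>v_k$. Its label $\ell_K$ is chosen so
that $\pi_K(\ell_K,X)=\kappa(v)$. Thus $v\ll\bar w(v)$ and $w_K(v)=\kappa(v)$.
We also compute
\[
\mathrm{key}(v)=\bigl(\kappa(v),\tau(X(v))\bigr),\qquad\text{where}\quad
\tau(X)=\sum_{k=1}^{K}\sum_{x\in E}\pi_k(x,X).
\]
Keys are compared lexicographically. They satisfy
\begin{equation}
v\leq v'\quad\text{implies}\quad\mathrm{key}(v')\leq\mathrm{key}(v). \label{key}
\end{equation}
Indeed, $F^{v'}\leq F^v$, so $\kappa(v')\leq\kappa(v)$. In case of equality
$X(v')$ also maximizes $F^v$. Then $X(v)\subseteq X(v')$, and
$\tau(X(v'))\leq\tau(X(v))$.

\textit{The algorithm.} After step $i$ we have obstructions $w^1,\ldots,w^i$.
Let $R_i$ be the set of all $v\in[-\infty,+\infty)^{K-1}$ such that
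$v\ll\bar w^j$ holds for no $j\leq i$, and let $V_i$ be the set of its minimal
points. The set $V_i$ is finite, and each point of $R_i$ lies above one of its
members. Initially $V_0=\{(-\infty,\ldots,-\infty)\}$. Whenever a new point $v$
appears in $V_i$, make the greedy run for $v$ and record $\alpha(v)$ with its
cost vector. If $V_{i-1}\neq\emptyset$, step $i$ chooses $v^i\in V_{i-1}$ with
the largest key and puts $w^i=w(v^i)$. Otherwise the algorithm stops and returns
the minimal recorded vectors.

The obstructions $w^i$ are distinct, because $v^i\in R_{i-1}$ and
$v^i\ll\bar w^i$. So the algorithm stops, and the last set $R_i$ is empty.

\textit{Correctness.} Let $p\in P(\Pi)$, and let $i$ be the first step with
$\bar p\notin R_i$. Then $\bar p\ll\bar w^i$, and Proposition \ref{dual} gives
$\kappa(v^i)=w^i_K\leq p_K$. Some $v\in V_{i-1}$ satisfies $v\leq\bar p$, and
$\kappa(v)\leq\kappa(v^i)$ by the choice of $v^i$. Hence $c(\alpha(v))\leq p$,
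so $p$ is recorded.

\textit{The number of runs.} The point $v^{i+1}$ lies in $R_{i-1}$, and thus
above a member of $V_{i-1}$. By (\ref{key}),
$\mathrm{key}(v^{i+1})\leq\mathrm{key}(v^i)$.

Form a configuration from the points $\hat w^i=(\bar w^i,-i)$, with the labels
of $w^i$. Its classes are given by the chains containing the sets $X(v^i)$.
Order each class by increasing $\tau_i=\tau(X(v^i))$, and break ties by
decreasing $i$. Suppose that $\hat w^i$ precedes $\hat w^j$. The sets $X(v^i)$
and $X(v^j)$ are comparable and $\tau_i\leq\tau_j$, so $X(v^j)\preceq X(v^i)$.
This gives (\ref{coherent}) for $k<K$. If the $K$-th labels agree, it also gives
$\kappa(v^i)\leq\kappa(v^j)$. Then either $\tau_i=\tau_j$ or
$\mathrm{key}(v^i)<\mathrm{key}(v^j)$. In both cases $i>j$, which is
(\ref{coherent}) for $k=K$. For each $k<K$ add, as a separate class with
arbitrary labels, a point $e^k$ whose $k$-th coordinate is $-\infty$ and whose
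other coordinates are $+\infty$. The result is an
$(\omega+K,n+1)$-configuration.

A minimal point stays minimal as long as it belongs to the current set $R_i$.
So each point $v$ for which a run is made satisfies $v\in V_{i-1}$ and
$v\ll\bar w^i$ for some $i$. We claim that $(v,-i)$ is a corner. It is free,
because $v\in R_{i-1}$ and only the points $\hat w^j$ with $j<i$ exceed it in
the last coordinate, apart from the $e^k$. Its $K$-th support is $\hat w^i$. Let
$k<K$. If $v_k=-\infty$, then $e^k$ is a $k$-th support. Otherwise, by the
minimality of $v$ in $R_{i-1}$, some $\hat w^j$ with $j<i$ is a $k$-th support.
By Proposition \ref{corners} there are $O(B)$ runs, and hence $O(B)$ steps.

\textit{The remaining work.} To pass from $V_{i-1}$ to $V_i$, delete the points
$v\ll\bar w^i$. A new minimal point $v'$ lies above a deleted point $v$ and has
$v'_k\geq w^i_k$ for some $k<K$. By minimality, $v'$ is obtained from $v$ by
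raising its $k$-th coordinate to the finite value $w^i_k$. So each deleted point
gives at most $K-1$ candidates, all lying in $R_i$. A candidate $v'$ is minimal
if and only if, for each $l$ with $v'_l>-\infty$, some $\bar w^j$ with $j\leq i$
equals $v'$ in coordinate $l$ and exceeds it in the others.

The search for points to delete, these tests, the removal of duplicates and the
final selection of minimal vectors are orthogonal range queries in at most $K$
dimensions. Dynamic range trees \cite{WL} on $O(B)$ points perform an update or
such a query in $O(\log^K B)$ time, plus constant time per reported point. The
keys are kept in a balanced search tree. Each point is deleted only once, so the
total time is $O(B\log^K B)$.
\end{proof}

Finally, we return to scheduling. There are $n$ jobs with positive processing
times and precedence constraints, to be processed on one machine. Job $x$ has
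nondecreasing cost functions $f_{1,x},\ldots,f_{K,x}$. The $k$-th criterion of a
schedule is $\max_x f_{k,x}(C_x)$, where $C_x$ is the completion time of $x$.

\begin{theorem}
\label{scheduling}Suppose that either all jobs are available at time $0$, or the
jobs have nonnegative release dates and preemption is allowed. In each case the
largest possible number of Pareto points is
$\Theta(n^{\lfloor 3K/2\rfloor-1})$. This order is attained with unit processing
times, without release dates or precedence constraints. If cost evaluations and
arithmetic operations take constant time, then all Pareto points and
corresponding schedules can be found in $O(n^{\lfloor 3K/2\rfloor+1})$ time.
\end{theorem}

\begin{proof}
In the first case let all release dates be $0$. Raise the release date of each
job, if necessary, to the largest release date of its predecessors. This does
not change the feasible schedules. For a set $S$ of jobs let $M(S)$ be the
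earliest time by which $S$ can be completed subject to the release dates alone,
with $M(\emptyset)=0$. This time is attained by any schedule that works on $S$
whenever a released job of $S$ is unfinished.

The sets of jobs closed under taking successors form an antimatroid. Its basic
words are the reversed linear extensions of the precedence order. The linkage
functions
\[
\pi_k(x,X)=f_{k,x}(M(E-X))
\]
are monotone and form a system $\Pi$ of width $1$.

Given a feasible schedule, list the jobs by decreasing completion time. This is
a basic word with $C_{x_i}\geq M(E-X_{i-1})$, so its cost is at most the cost of
the schedule. Conversely, given a basic word, always process the released
unfinished job that stands last in the word. A predecessor of a job is released
no later than that job and has priority over it, so this schedule is feasible.
It has no preemptions if all release dates are $0$. The jobs of $E-X_{i-1}$ have
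priority over all others, whence $C_{x_i}\leq M(E-X_{i-1})$. So the cost of the
schedule is at most the cost of the word.

Thus the Pareto set of the scheduling problem is $P(\Pi)$, and Theorem
\ref{upper} gives the upper bound. For unit jobs available at time $0$ we have
$M(E-X)=n-|X|$. Therefore the system of Theorem \ref{unit} arises from
nondecreasing cost functions, which gives the lower bound.

Once the release dates are sorted, $M(S)$ is computed in $O(n)$ time. The set
$\Gamma(X)$ is updated in $O(n)$ time per letter by counting the successors not
yet chosen. So a greedy run, and the construction of a schedule from its word,
take $O(n^2)$ time. The running time now follows from Theorem \ref{algorithm}.
\end{proof}

\section{Conclusions}

For a fixed number $K\geq 2$ of monotone linkage functions on a truncated
antimatroid, the maximizers of quasi-concave functions describe the Pareto set
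from the dual side. This description gives the bound
$O(\omega^{\lfloor K/2\rfloor}n^{\lfloor 3K/2\rfloor-1})$, which is tight for
$\omega\leq 2^{n/(2K)}$, and an algorithm whose number of greedy runs obeys the
same bound. For width $1$ it determines the worst-case order of the number of
Pareto points in single-machine scheduling with $K$ maximum cost criteria.

Some questions remain open. The running time in Theorem \ref{scheduling} exceeds
the worst-case number of Pareto points by a factor of order $n^2$, and we do not
know how much of this factor is necessary. A nondecreasing function of the
criteria, such as their sum, can be minimized by listing the Pareto set, but a
faster method may exist. It would also be interesting to find analogous bounds
for interval greedoids, where property (\ref{exit}) fails.

\end{document}
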